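# Batch Selection in Game Trees: Conspiracies and the Limits of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The *batch value of perfect information* (BVPI) is the expected gain from measuring a set of leaves of a game tree. We ask how well the best batch can be approximated when leaf utilities are independent and have explicit finite distributions. Let OPT be the best BVPI within a budget, R the utility span, and λ = 1 + ln(R/OPT). For MIN-MAX trees, optimizing a single probabilistic conspiracy gives an O(λ)-approximation in polynomial time. Unless P = NP, no polynomial-time algorithm achieves O(λ^{1−γ}) for any γ > 0, even at depth three and with free measurements. With just one CHANCE node, nearly exponential approximation factors become NP-hard, even when λ is logarithmic in the input size. Additive error εR can nevertheless be achieved for every fixed ε. This takes quasi-polynomial time in all trees, and polynomial time if each path has logarithmically many CHANCE nodes or the chance probabilities are bounded away from 1.

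## 1 INTRODUCTION

A game-tree search must repeatedly decide which fringe nodes deserve further computation. Rational metareasoning [Russell and Wefald, 1991] bases this decision on value of information. Often no single leaf can change the preferred move although several together can, which is the phenomenon behind conspiracy numbers [McAllester, 1988]. For this reason [Shperberg *et al.*, 2017] defined the BVPI of an arbitrary set of leaves. They showed that evaluating a *given* batch is NP-hard, but admits an additive approximation.

Less is known about *finding* a good batch. Exact optimization is NP-hard already for one-level trees [Reches *et al.*, 2013; Shperberg and Shimony, 2017], and the usual greedy guarantees do not apply because BVPI is not submodular. The most successful method in the experiments of [Shperberg *et al.*, 2017], C-VIBES, is a heuristic. It replaces the integral defining BVPI by a maximum, and looks for one conspiracy that pushes the current best move below one threshold and a rival above another. How much is lost by considering only one conspiracy, and could any efficient algorithm lose substantially less?

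First, we show that in MIN-MAX trees a suitably optimized conspiracy loses a factor logarithmic in R/OPT, and that no polynomial-time algorithm improves the exponent of this logarithm unless P = NP (Section 3). Second, we show that a single CHANCE node rules out any comparable guarantee (Section 4.1). Finally, we give an additive approximation scheme that handles CHANCE nodes, costs and budgets (Section 4.2). It is quasi-polynomial in general, and polynomial under either of the two conditions in the abstract. We know of no earlier approximation guarantee for this selection problem in multi-level game trees.

## 2 BACKGROUND

We recall BVPI and the conspiracy score, and then relate them to other selection problems.

### 2.1 BATCH VALUE OF INFORMATION

The input is a tree of MAX, MIN and CHANCE nodes, with a MAX root and n leaves. Every internal node has at least two children. Leaf utilities are independent, with finite distributions written $[p_1:u_1,\dots,p_j:u_j]$. Each leaf v has a cost $C(v)\ge0$. A *batch* S is a set of leaves, and is *feasible* if its total cost C(S) is at most a budget $B\ge 0$. All numbers are rational, N is the input length in bits, and R > 0 is the difference between the largest and smallest utilities. Throughout, 1/ε is an integer that is at least 2.

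Following [Shperberg *et al.*, 2017], $U_S(v)$ is the random utility of leaf v if $v\in S$, and its mean otherwise. Internal nodes take the maximum, minimum or probability-weighted average of their children. The current best move α is a child of the root maximizing $U_\emptyset$, and β denotes the maximum over the other children. Then

$$BVPI(S)=E[\max(U_S(\beta)-U_S(\alpha),0)]=\int P(U_S(\alpha)\le t)\,P(U_S(\beta)>t)\,dt. \tag{1}$$

All our results concern this definition, in which unmeasured leaves are replaced by their means.

*Batch selection* asks for a feasible S maximizing BVPI(S). We denote the optimum by OPT. The *net* BVPI is $BVPI(S)-C(S)$. When discussing approximation ratios we assume OPT > 0 and write

$$\lambda=1+\ln(R/OPT).$$

The problem is nontrivial even when all costs are zero.

**Example 1.** *Let α have known utility 10. Let β be a MIN node with one leaf $A=[0.5:6,\ 0.5:12]$ and j leaves distributed as $[0.5:8,\ 0.5:16]$. Then $BVPI(\{A\})=1$, whereas the set of all leaves has BVPI $2^{-j}$.*

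### 2.2 CONSPIRACY SCORES

Let $\mathcal V$ consist of all support points and means of the leaves. A *window* is an interval $W=[V,V']$ with $V<V'$ in $\mathcal V$. Define

$$score(S,W)=(V'-V)\,P(U_S(\alpha)\le V)\,P(U_S(\beta)\ge V').$$

For a family $\mathcal W$ of windows with disjoint interiors, $score(S,\mathcal W)$ is the sum of the scores. By Eq. 1,

$$score(S,\mathcal W)\le BVPI(S). \tag{2}$$

The one-window score is essentially Eq. 8 of [Shperberg *et al.*, 2017]. There, the window is chosen with S fixed to the set of all leaves, and a batch is extracted afterwards. We optimize the batch and the window jointly. Our guarantee applies to this version, and not to the C-VIBES implementation.

### 2.3 RELATED SELECTION PROBLEMS

For one-level trees, [Shperberg and Shimony, 2017] identify cases in which value of information is submodular. Choosing a given number of independent variables to maximize their expected maximum admits approximation schemes [Chen *et al.*, 2016; Mehta *et al.*, 2020; Segev and Singla, 2021]. For the second-largest value, [Mehta *et al.*, 2020] exclude constant factors under the planted clique or exponential time hypothesis. Like our Theorem 1, their reduction encodes a graph in utility levels. The hardness results of [Krause and Guestrin, 2009] concern graphical models, and those of [Berker *et al.*, 2026] concern a worst case over payoffs.

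For a fixed batch, Eq. 1 is the optimal gain from trade between a seller α and a buyer β, and the score is the profit of a broker who posts two prices [Hajiaghayi *et al.*, 2024]. Logarithmic guarantees for a posted price are known [Colini-Baldeschi *et al.*, 2017; Lin *et al.*, 2026]. The first step in the proof of Theorem 2 uses the idea, found in the former paper, of splitting by probability scales. In those works the two distributions are given, whereas here they depend on the batch.

## 3 BATCH SELECTION IN MIN-MAX TREES

In this section there are no CHANCE nodes, so every $U_S(v)$ takes values in $\mathcal V$. Every possible joint outcome has probability at least $2^{-N}$, and members of $\mathcal V$ have O(N) bits. Hence λ = O(N).

### 3.1 HARDNESS WITH FREE MEASUREMENTS

**Theorem 1.** *Fix γ ∈ (0,1). Unless P = NP, no polynomial-time algorithm for batch selection has approximation ratio $O(\lambda^{1-\gamma})$ or $O(N^{1-\gamma})$. This holds for MIN-MAX trees of depth three, with zero costs and at most five values per leaf.*

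**Proof.** For every δ > 0, it is NP-hard to approximate the independence number ι of a ν-vertex graph within a factor $\nu^{1-\delta}$ [Zuckerman, 2007]. Take such a graph, on vertices $0,\dots,\nu-1$ and with at least one edge. Set $r=\lceil2/\gamma\rceil$ and $M=\nu^r$.

*Step 1: interval deletion.* We lay out the r-th lexicographic power of the graph on a line (for such powers see [Garey and Johnson, 1979]). Label each unit cell $[i,i+1)$ of $[0,M)$ by the r digits of i in base ν. Let I(w) be the interval formed by the cells whose labels begin with the word w. For every word w of length less than r, and every edge {x,y} with x < y, form the pair $(I(wx),I(wy))$. There are $m\le\nu^{r+1}$ pairs.

Suppose that one interval of each pair is deleted. For every w, the digits x for which I(wx) contains a surviving cell form an independent set. So at most $\iota^r$ cells survive. This number is attained by fixing a maximum independent set and always deleting an interval whose last digit lies outside it.

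*Step 2: the tree.* Let $Q=2(m+M)$ and $q=1/Q$. For each pair $([a,b),[c,d))$, where $a<b\le c<d$, create three leaves:

$$\begin{aligned}
X&=[q^4:0,\ \ q^3-q^4:b,\ \ q^2-q^3:c,\ \ q-q^2:d,\ \ 1-q:2M],\\
Y&=[1-q^2:a,\ \ q^2-q^4:d,\ \ q^4:y^*],\\
Z&=[1-q:-M,\ \ q-q^3:c,\ \ q^3:M].
\end{aligned}$$

Here $y^*=a+Q^4(b-a)-(Q^2-1)(d-a)$. Thus Y has mean b, and $y^*\ge Q^4-Q^2M\ge M$.

Node α is the MAX of the constant 0 and all the X leaves. Node β is the MIN of the constant M and one node MAX(Y,Z) per pair. Every X has mean greater than M, so α is the current best move. Only $t\in[0,M)$ contributes to Eq. 1.

Leaving any X unmeasured gives BVPI zero. Every Z has negative mean, so measuring it cannot decrease the integrand. We may therefore add all X and Z leaves to any batch, and assume that this has been done.

The integrand is now $q^{4m}$ times the product, over all pairs, of

$$g(t)=q^{-4}\,P(X\le t)\,P(\max(U_S(Y),Z)>t).$$

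Table 1 evaluates g.

*Table 1: The factor contributed by one pair. An asterisk denotes a number in [1, 1+q].*

| t in | [0,a) | [a,b) | [b,c) | [c,d) | [d,M) |
|---|---|---|---|---|---|
| P(X ≤ t) | q⁴ | q⁴ | q³ | q² | q |
| P(Z > t) | q | q | q | q³ | q³ |
| P(Y > t) | 1 | q² | q² | q² | q⁴ |
| g(t), Y unmeasured | 1 | 1 | 1 | q | 1 |
| g(t), Y measured | 1 | ≤ 2q | ∗ | ∗ | ∗ |

Interpret measuring Y as deleting [a,b), and not measuring it as deleting [c,d). Since $(1+q)^m<2$, the product of the factors lies in [1,2] on a surviving cell, and is at most 4q on a deleted cell. As $4qM\le2$, a batch with s surviving cells satisfies

$$s\le q^{-4m}\,BVPI(S)\le2s+2. \tag{3}$$

*Step 3: the gap.* We have $OPT\ge\iota^rq^{4m}$ and $R=O(MQ^4)$. Hence both λ and N are $O(m\log Q)=O(\nu^{r+1}\log\nu)$. By the choice of r,

$$(r+1)(1-\gamma)\le r(1-\gamma/2)-\gamma.$$

Either of the stated ratios is therefore at most some $\rho=O(\nu^{r(1-\gamma/2)})$. By Eq. 3, the batch returned has

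$$\max(s,1)\le\iota^r\le4\rho\max(s,1).$$

Taking r-th roots approximates ι within $O(\nu^{1-\gamma/2})$, which is NP-hard. □

### 3.2 A NEARLY MATCHING BOUND: USING CONSPIRACIES

Algorithm 1 approximately maximizes the score over batches and over families of at most k windows. The case k = 1 is a single conspiracy.

**Algorithm 1: Selection by k conspiracies**

```
foreach family of at most k windows [V_i, V'_i] with disjoint interiors do
    A ← Candidates(α, events "value ≤ V_i")
    A' ← Candidates(β, events "value ≥ V'_i")
    score every feasible S ∪ S' with S in A and S' in A'
return the batch with the highest score found

function Candidates(v, events):        // tree first made binary
    if v is a leaf then return {∅, {v}}
    form all unions of one candidate from each child of v
    for each union, compute the exact probabilities of the events at v
    signature of x: ⌊log x / log(1 − ε/2n)⌋, or "zero" if x = 0
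    return one cheapest union for each vector of signatures
```

**Theorem 2.** *On MIN-MAX trees of any depth, with any costs and budget, Algorithm 1 runs in time $(N/\varepsilon)^{O(k)}$ and returns a feasible S with*

$$BVPI(S)\ge(1-\varepsilon)^3\min(1,k/K)\,OPT,\qquad K=2+\frac2\varepsilon\ln\frac{R}{\varepsilon\,OPT}.$$

*In particular, k = 1 and ε = 1/3 give $BVPI(S)\ge OPT/(30\lambda)$ in polynomial time.*

**Proof.** *Step 1: few windows suffice.* Let $S^*$ be optimal, and list $\mathcal V$ as $v_0<v_1<\cdots$. For the i-th gap $[v_{i-1},v_i)$, put

$$F_i=P(U_{S^*}(\alpha)\le v_{i-1}),\qquad G_i=P(U_{S^*}(\beta)\ge v_i).$$

Then $OPT=\sum_i(v_i-v_{i-1})F_iG_i$. Discard the gaps with $F_iG_i<\tau$, where $\tau=\varepsilon\,OPT/R$. This loses at most ε·OPT.

On the remaining gaps, $\ln(F_i/G_i)$ is nondecreasing and lies in $[\ln\tau,-\ln\tau]$. Group these gaps by $\lfloor\varepsilon^{-1}\ln(F_i/G_i)\rfloor$, obtaining at most K groups. To a group with first index i and last index j, assign the window $[v_{i-1},v_j]$. These windows have disjoint interiors. Every index l in the group satisfies

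$$\frac{F_lG_l}{F_iG_j}\le\frac{F_j/G_j}{F_i/G_i}\le e^{\varepsilon}.$$

The windows thus have total score at least $e^{-\varepsilon}(1-\varepsilon)OPT\ge(1-\varepsilon)^2OPT$. Keeping the best k of them, or all if there are fewer, gives a family $\mathcal W$ with

$$score(S^*,\mathcal W)\ge(1-\varepsilon)^2\min(1,k/K)\,OPT.$$

*Step 2: the candidates preserve the score.* The function Candidates is a rounded dynamic program of a standard kind (e.g. [Hickey *et al.*, 2008]). Event probabilities x and y at two children combine as $f(x,y)=xy$ or $f(x,y)=x+y-xy$. Both functions are nondecreasing. For $a,b\in[0,1]$, both satisfy $f(ax,by)\ge ab\,f(x,y)$. For the second function this follows from $f(ax,by)\ge f(abx,aby)\ge ab\,f(x,y)$.

Probabilities with the same signature differ by at most a factor $1-\varepsilon/2n$. By induction, a subtree with j internal nodes has a candidate that costs no more than the part of $S^*$ in that subtree, and retains a fraction $(1-\varepsilon/2n)^j\ge1-\varepsilon/2$ of each event probability.

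Applied to α and β, this gives a feasible union S with $score(S,\mathcal W)\ge(1-\varepsilon)\,score(S^*,\mathcal W)$. Eq. 2 completes the guarantee. For ε = 1/3 we have $K\le8.6\lambda$, which gives the stated constant.

Finally, there are $N^{O(k)}$ families of windows. Nonzero probabilities are at least $2^{-N}$ and have O(N) bits, so each coordinate has $O(Nn/\varepsilon)$ signatures. This gives the running time. □

With free measurements, the best batch for a single window [V,V′] has a closed form. It consists of the leaves under α with mean above V, and the leaves under β with mean below V′. Indeed, this choice maximizes the probability of the favorable event at every leaf. In Example 1, the window [10,12] selects exactly {A}.

## 4 BATCH SELECTION WITH CHANCE NODES

If R/OPT is polynomial in N, Theorem 2 loses only a factor O(log N). We now show that this fails with CHANCE nodes, and then examine what can still be achieved.

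### 4.1 HARDNESS WITH ONE CHANCE NODE

**Theorem 3.** *Unless P = NP, the following hold even with zero costs.*

*(a) No algorithm running in time polynomial in N and 1/ε always finds a batch with $BVPI(S)\ge OPT-\varepsilon R$, even in MIN-MAX trees of depth three.*

*(b) Fix γ ∈ (0,1), and consider trees of depth four that have one CHANCE node and satisfy $OPT\ge R\,N^{-\gamma}$. No polynomial-time algorithm always finds in such a tree a batch with $BVPI(S)>R\,2^{-N^{1-\gamma}}$.*

**Proof.** We reduce from Exact Cover by 3-Sets [Garey and Johnson, 1979]. Given triples $A_1,\dots,A_m\subseteq\{1,\dots,u\}$, it asks whether some of them partition $\{1,\dots,u\}$. By repeating triples, assume that m > u and that m is sufficiently large.

Define vectors in $\mathbb Z^u$ by $\phi_j(i)=|\{s\in A_j:s\ge i\}|$ and $\tau(i)=u-i+1$. Taking successive differences shows that $x\in\{0,1\}^m$ describes an exact cover if and only if $\sum_jx_j\phi_j=\tau$.

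*Step 1: a gadget.* Let $p=m^{-5}$ and

$$a_j=\tfrac1{36}\left(6(m-1)\|\phi_j\|_1+\|\phi_j\|_2^2-2\langle\tau,\phi_j\rangle\right).$$

Since $6\le\|\phi_j\|_1\le3u$ and $\tau(i)\le u\le m-1$, we have $1\le a_j\le m^2$.

Leaf $Y_j$ equals $a_j/p$ with probability $p^2$, and otherwise is uniform on the six points ±s with $s\in A_j$. Its mean is $pa_j$. Leaf $Z_j$ is $[p:u,\ 1-p:-3u]$. The gadget is the node

$$w=\mathrm{MAX}\big(-u,\ \mathrm{MIN}(Y_1,Z_1),\dots,\mathrm{MIN}(Y_m,Z_m)\big).$$

Its value lies in [−u,u]. Each $Z_j$ has mean below −u, so $U_\emptyset(w)=-u$, and measuring $Z_j$ never decreases the value of w.

*Step 2: its expected value.* Suppose that all $Z_j$ are measured. Let $x_j$ indicate whether $Y_j$ is measured, and let $G_j(t)=P(U_S(Y_j)>t)$. All integrals below are over [−u,u]. The Bonferroni inequalities give

$$E[U_S(w)]=-u+p\sum_j\int G_j-p^2\sum_{i<j}\int G_iG_j+O(um^3p^3).$$

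In the first sum, $\int G_j=u+(1-x_j)pa_j+x_jp^2u$.

For the second sum, let $\psi_j$ equal $\phi_j(i)/6$ on $(i-1,i)$ and $-\phi_j(i)/6$ on $(-i,1-i)$. Then $\mathbf 1[t<0]+x_j\psi_j(t)$ takes values in [0,1], and is within $pm^2$ of $G_j$ in $L^1$. Hence

$$\int G_iG_j=u-\frac{x_i\|\phi_i\|_1+x_j\|\phi_j\|_1}{6}+\frac{x_ix_j\langle\phi_i,\phi_j\rangle}{18}+O(pm^2).$$

Now substitute the identity

$$2\sum_{i<j}x_ix_j\langle\phi_i,\phi_j\rangle=\Big\|\sum_jx_j\phi_j-\tau\Big\|_2^2-\|\tau\|_2^2-\sum_jx_j\big(\|\phi_j\|_2^2-2\langle\tau,\phi_j\rangle\big).$$

By the choice of $a_j$, the remaining terms of the form $p^2x_j$ cancel. We obtain

$$E[U_S(w)]=\mu-\frac{p^2}{36}\Big\|\sum_jx_j\phi_j-\tau\Big\|_2^2+O(p^2/m), \tag{4}$$

where $\mu=-u+pmu+p^2\big(\sum_ja_j-u\binom m2+\|\tau\|_2^2/36\big)$.

Set $\Delta=p^2/200$ and $z=\mu-2\Delta$. For large m, the error in Eq. 4 is at most Δ, and $-u<z<u$. If x is an exact cover, the expectation is at least z + Δ. Otherwise it is at most z − Δ, whichever $Z_j$ are measured. Also, $R=O(m^7)$.

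*Step 3: part (a).* Let α be the constant −u, and let β be w without its constant leaf. Then $BVPI(S)=E[U_S(w)]+u$. If an exact cover exists, every batch within Δ of optimal describes one. Since $R/\Delta=O(m^{17})$, part (a) follows.

*Step 4: part (b).* Let α be the constant z. Let β be a CHANCE node over $\ell=m^c$ equiprobable independent copies of w, where $c=\lceil25/\gamma\rceil$. Then α is the current best move, and $m^c\le N\le m^{c+2}$ for large m.

If an exact cover exists, using it in every copy gives $OPT\ge\Delta\ge R\,N^{-\gamma}$. If S describes an exact cover in no copy, Hoeffding's inequality gives

$$BVPI(S)\le R\cdot P(U_S(\beta)\ge z)\le R\,e^{-\ell\Delta^2/(2u^2)}=R\,e^{-\Omega(m^{c-22})}\le R\,2^{-N^{1-\gamma}}.$$

The last step uses $N^{1-\gamma}\le m^{c-23}$. So any batch of larger value reveals an exact cover. □

Part (a) separates selection from evaluation, since a given batch can be evaluated to additive error εR in time polynomial in N and 1/ε [Shperberg *et al.*, 2017].

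### 4.2 ADDITIVE APPROXIMATION

A natural approach is to keep, for each subtree, one cheapest batch per approximate value distribution. The TRIM operator [Cohen *et al.*, 2015; Shperberg *et al.*, 2017] bounds the support of one distribution. For selection we must instead bound the *number* of distributions.

Errors accumulate over levels, so even for a balanced tree the direct analysis uses about (log n)/ε support points. Storing each probability to inverse-polynomial accuracy then gives a quasi-polynomial table. We show that after adding a little noise, a constant number of bits per support point suffices.

**Theorem 4.** *Suppose that every root-to-leaf path contains at most h CHANCE nodes. A feasible batch whose net BVPI is within εR of the best feasible net BVPI can be found deterministically in time $(2^hN)^{O(1/\varepsilon)}$. The same holds for BVPI.*

**Proof.** Rescale utilities to [0,1], and costs and budget accordingly. Let θ be a positive integer, fixed below. For distributions P and P′ on [0,1], with quantile functions $P^{-1}$ and $P'^{-1}$, define

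$$D(P,P')=\int_0^1 2^{\theta|P^{-1}(s)-P'^{-1}(s)|}\,ds.$$

The quantile coupling minimizes the expectation of every convex function of the difference [Cambanis *et al.*, 1976]. Hence $D(P,P')\le E[2^{\theta|X-Y|}]$ for every coupling of $X\sim P$ and $Y\sim P'$. Exponential transport costs and smoothing by noise are both used in statistics, e.g. in [Guha *et al.*, 2023] and [Nietert *et al.*, 2021], respectively.

**Algorithm 2: SMOOTH operator, applied to the distribution of Y**

```
let Z be independent of Y, with P(Z = j) = (3/5)·4^(−|j|) for integer j
W ← the point of {0, ..., θ} nearest to ⌊θY⌋ + Z
for i = 0, ..., θ do
    f_i ← P(W = i);   F_i ← P(W ≤ i);   e_i ← ⌈log₂(1/f_i)⌉
    F'_i ← the largest multiple of 2^(−e_i) that is at most F_i
return the distribution of W'/θ, where P(W' ≤ i) = F'_i
```

*Step 1: SMOOTH has small error.* Algorithm 2 computes with distributions and does not sample. Put $F_{-1}=0$. Since $2^{-e_i}\le f_i$, we have

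$$F_{i-1}<F'_i\le F_i,\qquad F'_\theta=1.$$

Thus F′ is a distribution function, and the quantile coupling gives $|W'-W|\le1$. Therefore $|\theta Y-W'|\le|Z|+2$. Couple $X\sim P$ and $Y\sim P'$ by quantiles, and take Z independent of both. As $E[2^{|Z|}]=9/5$,

$$D(P,\mathrm{SMOOTH}(P'))\le8\,D(P,P'). \tag{5}$$

*Step 2: SMOOTH has only $2^{O(\theta)}$ outputs.* Adjacent point masses of $\lfloor\theta Y\rfloor+Z$ differ by a factor of at most 4. Passing to W multiplies the masses at 0 and θ by 4/3. So adjacent $f_i$ differ by a factor of less than 8, and $|e_i-e_{i-1}|\le3$. Also $f_i\ge(3/5)4^{-\theta}$, so $0\le e_i\le2\theta+1$.

The exponent $e_0$ determines $F'_0=2^{-e_0}$. For i ≥ 1, $F'_i$ is a multiple of $2^{-e_i}$ satisfying

$$0<F'_i-F'_{i-1}<f_{i-1}+f_i\le9f_i<18\cdot2^{-e_i}.$$

Given $(e_{i-1},F'_{i-1})$, there are thus at most 7·18 choices of $(e_i,F'_i)$. The number of outputs is at most $(2\theta+2)\,126^\theta$.

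*Step 3: clamps.* A *clamp* is a map $x\mapsto\mathrm{median}(L,x,H)$ on [0,1], where $0\le L\le H\le1$. Clamps are closed under composition, and a clamp f has parameters f(0) and f(1). A subtree of value U is the constant clamp (U,U). Taking the maximum with U is the clamp (U,1), and taking the minimum is (0,U).

The *profile* of a random clamp is the pair of marginal distributions $(P_L,P_H)$. For X independent of the clamp,

$$P(\mathrm{median}(L,X,H)>t)=P(L>t)+\big(P(H>t)-P(L>t)\big)P(X>t).$$

So the dependence between L and H is irrelevant. The output is distributed as

$$\mathrm{median}\big(P_L^{-1}(\xi),\,X,\,P_H^{-1}(\xi)\big), \tag{6}$$

where ξ is uniform on [0,1] and independent of X. For independent clamps f and g, the profile of $f\circ g$ is obtained by using Eq. 6 with X = g(0) and with X = g(1). Eq. 6 is defined for any three distributions, so it can also be applied to approximate profiles.

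*Step 4: balancing.* We evaluate each of α and β by a shallow expression, in the manner of [Brent, 1974], using heavy paths [Sleator and Tarjan, 1983]. For an internal node v, form a sequence of items as follows.

- If v is a CHANCE node, the items are its children. They are combined by binary weighted averages.
- Otherwise, descend from v, always to a child with the most leaves, until reaching a leaf or CHANCE node v′. The items are the other children of the nodes passed, from top to bottom, followed by v′. Each item except v′ is converted to (U,1) or (0,U), according to the type of its parent. The items are combined by composition.

In both cases the sequence can be bracketed arbitrarily. If the items have $n_1,n_2,\dots$ leaves, summing to $n_v$, one can efficiently find a bracketing in which item i has depth at most $\log_2(n_v/n_i)+2$ [Gilbert and Moore, 1959]. Use this bracketing, and expand the items recursively.

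Along any branch, the logarithms sum to at most $\log_2n$. Each recursive step halves the number of leaves, departs from a CHANCE node, or arrives at a CHANCE node or a leaf. There are therefore at most $\log_2n+2h+1$ steps. Counting conversions as unary operations, the expressions have depth at most some $d=O(h+\log n)$, and use each leaf once.

*Step 5: codes.* For a batch S, evaluate the expressions on profiles, applying SMOOTH to both coordinates at every node, including the leaves. Call the result at a node the *code* of S there. We claim that at height j, each coordinate $\hat P$ of the code and the corresponding true coordinate P satisfy

$$D(P,\hat P)\le24^{j+1}.$$

At a leaf this follows from Eq. 5. At an internal node, draw one independent uniform variable per child, and use it to generate all true and coded coordinates of that child by quantiles. By Step 3, applying the operation yields a coupling of the true output and the unsmoothed coded output.

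Each output coordinate is a 1-Lipschitz function, in the maximum norm, of at most three inputs. The exponential of its error is therefore at most the sum of three input exponentials. So $D\le3\cdot24^j$ before smoothing, and Eq. 5 proves the claim.

Set $\theta=20(d+1)/\varepsilon$. By Jensen's inequality, each of $U_S(\alpha)$ and $U_S(\beta)$ can be coupled to its code with expected absolute error at most $(d+1)\log_2(24)/\theta\le\varepsilon/4$. Evaluating Eq. 1 on the codes thus estimates BVPI(S) within ε/2, for every S.

*Step 6: optimization.* The code at a node depends only on the codes at its children, and the children use disjoint sets of leaves. Working bottom-up, we can therefore find a cheapest batch for every attainable code.

Among the feasible unions of a stored batch for α and one for β, return the one with the best estimated objective. Some such union has the same codes as an optimal batch and no greater cost, so the loss is at most ε. By Step 2, the time is $N^{O(1)}2^{O(\theta)}=(2^hN)^{O(1/\varepsilon)}$. □

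For fixed ε, the time is polynomial when $h=O(\log N)$. This includes all trees whose leaves have equal depth. Trees with more CHANCE nodes per path can be simplified first.

**Corollary 1.** *The guarantee of Theorem 4 can be achieved:*

*(a) in time $(N/\varepsilon)^{O(1/(c\varepsilon))}$, if all probabilities at CHANCE nodes are at most 1 − c, where c > 0;*

*(b) in time $2^{O(\varepsilon^{-2}\log^2(N/\varepsilon))}$, for every tree.*

**Proof.** Again rescale to [0,1]. It suffices to modify the subtrees α and β so that their values change by O(ε) for every batch and outcome, apply Theorem 4, and adjust ε by a constant factor. (The proof of that theorem does not require α to be the current best move.)

(a) The *weight* of a node is the product of the chance probabilities above it. Changing its value changes the top value by at most its weight. Replace each topmost node of weight less than ε/n by the constant 0. There are at most n such nodes, so the total change is at most ε. Afterwards $h\le1+c^{-1}\ln(n/\varepsilon)$.

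(b) Choose at every internal node a child with the most leaves. This partitions the tree into heavy paths, of which any root-to-leaf path meets at most $\ell=1+\log_2n$. Let $\eta=\varepsilon/\ell$.

Cut the internal nodes of each heavy path into blocks, starting from the top. End a block at the first node where the product of the block's on-path chance probabilities falls below 1 − η. The last block may end sooner. Within each block, move the CHANCE nodes and their side subtrees below the MIN and MAX nodes, preserving their order, and merge them into one CHANCE node.

For fixed side values, a CHANCE node acts on its heavy child by a nondecreasing affine map, and such maps distribute over min and max. So the original path equals the rearranged path with each MIN or MAX side input y replaced by A(y). Here A is the composition of the CHANCE maps originally above that input in its block.

We have $A(y)=ay+b$ with $a\ge1-\eta$ and $0\le b\le1-a$, so $|A(y)-y|\le\eta$. The path is 1-Lipschitz in its inputs in the maximum norm, so rearranging the entire path changes its output by at most η. By induction over heavy paths, the total change is at most $\ell\eta=\varepsilon$.

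Now truncate as in (a). On each heavy path, every block visited by a root-to-leaf path, except the last, multiplies the weight by less than 1 − η. Hence

$$h=O\big(\ell+\eta^{-1}\ln(n/\varepsilon)\big)=O\big(\varepsilon^{-1}\log^2(n/\varepsilon)\big).\qquad\square$$

## 5 CONCLUSION

Concentrating on one conspiracy was proposed as a way to save metareasoning time. We showed that in MIN-MAX trees, once the batch is optimized together with the thresholds, it also attains the best polynomial-time approximation exponent in λ, assuming P ≠ NP. One CHANCE node destroys this guarantee for every efficient algorithm. Additive approximation remains possible, though not in time polynomial in both N and 1/ε.

Several questions remain. First, we do not know whether Corollary 1(b) can be made polynomial for fixed ε. The unresolved trees have long paths of very unbalanced CHANCE nodes. Second, Theorems 1 and 2 leave room for improvements by factors of $\lambda^{o(1)}$. Finally, our analysis is worst-case, and the tables in Theorem 4 are too large for real-time use. The one-window rule is much cheaper, but we have not tested it within Monte-Carlo tree search.

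## References

[Berker *et al.*, 2026] R. E. Berker, I. Anagnostides, E. Tewolde, B. H. Zhang, T. Sandholm, and V. Conitzer. What you earn from what you learn: Characterization and complexity of the value of information. arXiv:2610.19488, 2026.

[Brent, 1974] R. P. Brent. The parallel evaluation of general arithmetic expressions. *J. ACM*, 21(2):201–206, 1974.

[Cambanis *et al.*, 1976] S. Cambanis, G. Simons, and W. Stout. Inequalities for E k(X,Y) when the marginals are fixed. *Z. Wahrsch. verw. Gebiete*, 36:285–294, 1976.

[Chen *et al.*, 2016] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu. Combinatorial multi-armed bandit with general reward functions. In *NIPS*, 2016.

[Cohen *et al.*, 2015] L. Cohen, S. E. Shimony, and G. Weiss. Estimating the probability of meeting a deadline in hierarchical plans. In *IJCAI*, pages 1551–1557, 2015.

[Colini-Baldeschi *et al.*, 2017] R. Colini-Baldeschi, P. Goldberg, B. de Keijzer, S. Leonardi, and S. Turchetta. Fixed price approximability of the optimal gain from trade. In *WINE*, 2017.

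[Garey and Johnson, 1979] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[Gilbert and Moore, 1959] E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell System Technical Journal*, 38(4):933–967, 1959.

[Guha *et al.*, 2023] A. Guha, N. Ho, and X. Nguyen. On excess mass behavior in Gaussian mixture models with Orlicz-Wasserstein distances. arXiv:2301.11496, 2023.

[Hajiaghayi *et al.*, 2024] I. Hajiaghayi, M. Hajiaghayi, G. Peng, and S. Shin. Gains-from-trade in bilateral trade with a broker. arXiv:2410.17444, 2024.

[Hickey *et al.*, 2008] G. Hickey, P. Carmi, A. Maheshwari, and N. Zeh. NAPX: A polynomial time approximation scheme for the Noah's Ark problem. arXiv:0805.1661, 2008.

[Krause and Guestrin, 2009] A. Krause and C. Guestrin. Optimal value of information in graphical models. *JAIR*, 35:557–591, 2009.

[Lin *et al.*, 2026] T. Lin, Y. Shi, K. Dong, J. Li, S. Yu, and H. Zhang. The exact welfare guarantee of fixed-price bilateral trade. arXiv:2609.35888, 2026.

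[McAllester, 1988] D. A. McAllester. Conspiracy numbers for min-max search. *Artificial Intelligence*, 35(3):287–310, 1988.

[Mehta *et al.*, 2020] A. Mehta, U. Nadav, A. Psomas, and A. Rubinstein. Hitting the high notes: Subset selection for maximizing expected order statistics. In *NeurIPS*, 2020.

[Nietert *et al.*, 2021] S. Nietert, Z. Goldfeld, and K. Kato. Smooth p-Wasserstein distance: Structure, empirical approximation, and statistical applications. arXiv:2101.04039, 2021.

[Reches *et al.*, 2013] S. Reches, Y. Gal, and S. Kraus. Efficiently gathering information in costly domains. *Decision Support Systems*, 55(1):326–335, 2013.

[Russell and Wefald, 1991] S. J. Russell and E. Wefald. *Do the Right Thing: Studies in Limited Rationality*. MIT Press, 1991.

[Segev and Singla, 2021] D. Segev and S. Singla. Efficient approximation schemes for stochastic probing and prophet problems. In *EC*, 2021.

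[Shperberg and Shimony, 2017] S. S. Shperberg and S. E. Shimony. Some properties of batch value of information in the selection problem. *JAIR*, 58:777–796, 2017.

[Shperberg *et al.*, 2017] S. S. Shperberg, S. E. Shimony, and A. Felner. Monte-Carlo tree search using batch value of perfect information. In *UAI*, 2017.

[Sleator and Tarjan, 1983] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 26(3):362–391, 1983.

[Zuckerman, 2007] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
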